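\documentclass[prl,twocolumn]{revtex4}
\usepackage{amsmath,amsfonts,amssymb}
\newcommand{\tr}{\operatorname{tr}}
\renewcommand{\Re}{\operatorname{Re}}

\begin{document}

\title{Exact Dynamical and Statistical Criticality in a Globally Coupled Anti-Hebbian Network}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Simulations by Magnasco, Piro and Cecchi suggested that anti-Hebbian
plasticity tunes all modes of a network to the edge of instability. We show
that their globally coupled model, without noise, has a conserved quantity
built from a controllability determinant. If this determinant is nonzero,
then for any size $N$ and learning rate $\alpha$ the motion is bounded, and
the singular values of the propagator of the activity, along the synaptic
history, scale as $t^{N-1},t^{N-3},\dots,t^{1-N}$. All its Lyapunov
exponents are therefore exactly zero. Any damping that increases strictly
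with the total activity drives all eigenvalues, from every such initial
state, to within $2\sqrt{\alpha N}$ of the imaginary axis. Without damping,
we solve the limit of slow learning and vanishing noise for generic initial
states. The eigenvalues settle on the axis if the noise exceeds every
$e^{-c/\alpha}$. If the noise is exponentially weak or absent they rebound
periodically, and each rebound is an avalanche. For Gaussian initial
synapses, taking $N\to\infty$ afterwards, avalanches of size $s$ occur at
the rate $\sqrt{1-s^2/16}/(\pi s)$, a power law whose upper part the noise
can collapse into a single lump.
\end{abstract}

\maketitle

Criticality has two meanings in neuroscience. A network is {\em dynamically}
critical when many of its modes neither grow nor decay, and {\em
statistically} critical when its activity comes in bursts of no
characteristic size \cite{BTW,Beggs}. The two need not coincide
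\cite{Kanders}, and each calls for a tuning mechanism. Feedback laws can
provably tune a single mode \cite{Moreau}, a pooled gain can pin the top
eigenvalue of a random network \cite{McClain}, and depressing synapses can
produce scale-free avalanches \cite{Levina}. Magnasco, Piro and Cecchi
\cite{MPC} proposed that one local anti-Hebbian rule tunes {\em all} modes at
once and thereby generates avalanches. Their evidence was numerical,
supported by an averaging argument and an expansion about the averaged fixed
point. Later theory of anti-Hebbian networks treats other regimes, with
equilibrated neurons \cite{Lipshutz} or decaying synapses
\cite{Kozachkov,Clark}. For the model of \cite{MPC} with many neurons we
know of no proof that the modes are tuned, or even that solutions stay
bounded, and no derivation of its avalanche statistics.

Here we answer these questions for the globally coupled network. The key is
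a hidden conservation law. It makes every mode exactly marginal over long
times, with no separation of timescales. It also shows that the bare model
cannot relax, so that something must be added to bring its instantaneous
eigenvalues to the imaginary axis. We prove that a global saturation does
this, and that for slow learning so does noise above an exponentially small
threshold. Below that threshold the network produces avalanches, whose size
distribution we compute and relate to the density of nearly marginal modes.

The activities $x\in\mathbb R^N$ and the real synaptic matrix $A$ obey
\begin{align}
\dot x&=Ax-f(|x|^2)\,x+\sqrt{2T}\,\xi(t),\label{x}\\
\dot A&=\alpha\,(I-xx^\top),\label{A}
\end{align}
where $\alpha>0$, $\xi=\dot W$ is standard white noise, and the damping $f$
is $C^1$ and nondecreasing. The model of \cite{MPC} is $f=0$, while a linear
increasing $f$ gives the saturation $-|x|^2x$. A constant in $f$ can be
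absorbed into $A$, so we take $f(N)=0$. Write $J=A-f(|x|^2)I$ and
$A=S+\Omega$, with $S$ symmetric and $\Omega$ antisymmetric. As noted in
\cite{MPC}, $\Omega$ is constant.

Let $T=0$ for now, and consider the Krylov matrix
\[
K=[\,x,Ax,\dots,A^{N-1}x\,],\qquad D=\det K .
\]
We call a state {\em cyclic} if $D\ne0$. Almost every state is cyclic. With
$m_j=x^\top A^jx$, the product rule gives
\[
\frac{d}{dt}A^kx=JA^kx+\alpha kA^{k-1}x-\alpha\sum_{j<k}m_{k-1-j}A^jx .
\]
Numbering rows and columns from $0$ to $N-1$, this reads
\begin{equation}\label{K}
\dot K=JK-KU,
\end{equation}
where $U_{jk}=\alpha(m_{k-1-j}-k\delta_{j,k-1})$ for $j<k$ and $U_{jk}=0$
otherwise. Since $\tr U=0$, we get $\dot D=(\tr J)D$: the learning rule does
not change $D$. This is an instance of the invariance of controllability
under feedback \cite{KailathBook}. Next, let
\[
H=\frac{|x|^2}{2}+\frac{\tr S^2}{2\alpha},\qquad E=H-\log|D| .
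\]
Equations (\ref{x}) and (\ref{A}) give $\dot H=\tr A-f|x|^2$, so on cyclic
states
\begin{equation}\label{E}
\dot E=-f(|x|^2)\,(|x|^2-N)\le0 .
\end{equation}
In particular {\em $E$ is conserved when $f=0$}. The function $H$ is that of
a Nos\'e--Hoover thermostat with a matrix friction \cite{Hoover}, and for
symmetric $A$ the use of Krylov coordinates is familiar from the Toda lattice
\cite{Toda}.

Because $A$ moves, the growth of a mode is measured by the propagator
$\Phi$, defined along a solution by $\dot\Phi=J(t)\Phi$ and $\Phi(0)=I$. It
describes the transmission of activity for the given history of synapses and
damping.

\medskip\noindent{\bf Theorem 1.} {\em Let $T=0$, with $N$, $\alpha$ and the
nondecreasing $f$ arbitrary. A solution is bounded for $t\ge0$ if and only
if its initial state is cyclic. In that case the singular values
$\mu_1\ge\dots\ge\mu_N$ of $\Phi(t)$ satisfy
\begin{equation}\label{sv}
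C^{-1}t^{N+1-2q}\le\mu_q(t)\le C\,t^{N+1-2q}\qquad(t\ge1),
\end{equation}
where $C$ depends on the parameters and the initial state. All $N$ Lyapunov
exponents of $\Phi$ are therefore zero.}

\medskip\noindent{\em Proof.} If $D(0)=0$, the columns of $K(0)$ span a
proper subspace $V$ with $x\in V$ and $AV\subset V$. The flow preserves these
two conditions. On $\mathbb R^N/V$ the matrix $A(t)$ then acts as
$A(0)+\alpha tI$, so the solution cannot stay bounded.

Now let $D(0)\ne0$. For fixed $\Omega$, $D$ is a polynomial in $(x,S)$, so
the sublevel sets of $E$ are compact subsets of $\{D\ne0\}$. By (\ref{E}),
$x$, $A$, $K$ and $K^{-1}$ stay bounded. By (\ref{K}), the matrix
$Y=K(t)^{-1}\Phi(t)K(0)$ solves $\dot Y=UY$ with $Y(0)=I$. Hence $Y$ is upper
triangular with unit diagonal. The entries of $U$ are bounded, and the trace
of (\ref{A}) gives
\[
U_{j,j+1}=\alpha(N-1-j)-\frac{d}{dt}\tr A .
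\]
We claim that, as $t\to\infty$,
\begin{gather*}
Y_{jk}=(\alpha t)^{k-j}\big(R_{jk}+O(1/t)\big),\\
R_{jk}=\binom{N-1-j}{N-1-k}.
\end{gather*}
This follows by induction on $k-j$ from
$\dot Y_{jk}=\sum_{j<l\le k}U_{jl}Y_{lk}$. The terms with $l\ge j+2$
integrate to $O(t^{k-j-1})$. So does the term containing
$\frac{d}{dt}\tr A$, after an integration by parts. The remaining term,
$\alpha(N-1-j)Y_{j+1,k}$, integrates to the stated leading term.

A $q\times q$ minor of $Y$ therefore equals $(\alpha t)^p$ times the same
minor of $R$, up to $O(t^{p-1})$, where $p$ is the sum of the column indices
minus the sum of the row indices. The largest value, $p=q(N-q)$, occurs in
the upper right corner. That minor of $R$ is $\pm\det\binom ab$ with
$N-q\le a<N$ and $0\le b<q$, which is a nonzero multiple of a Vandermonde
determinant. So the $q$th exterior power of $Y$ has norm of order
$t^{q(N-q)}$. The same holds for $\Phi$, whose $q$th exterior power has norm
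$\mu_1\cdots\mu_q$. Dividing consecutive products gives (\ref{sv}).
$\square$

\medskip
The exponents in (\ref{sv}) are those of a single nilpotent Jordan block of
size $N$. The network thus realizes a degeneracy of the highest possible
order, for an open dense set of initial states and with no parameter tuned.
If the damping is also allowed to respond to a perturbation, $J$ is replaced
by $J-2f'xx^\top$. This changes only the first row of $U$, so the system stays
triangular and at least $N-1$ exponents remain zero.

Vanishing exponents do not require the eigenvalues of $A(t)$ to be near the
imaginary axis at any given time. Whether they get there depends on $f$.

\medskip\noindent{\bf Theorem 2.} {\em Let $T=0$, with $N$ and $\alpha$
arbitrary.

(a) If $f$ is strictly increasing, then from every cyclic initial state
$|x|^2\to N$ and
\begin{equation}\label{strip}
\limsup_{t\to\infty}\ \max_{\lambda\in\operatorname{spec}A(t)}|\Re\lambda|
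\le2\sqrt{\alpha N}.
\end{equation}
If moreover $A(0)$ is symmetric, the eigenvalues converge to $\sqrt\alpha$
times the zeros of the $N$th Hermite polynomial (for the weight
$e^{-y^2}$).

(b) If $f=0$, almost every initial state is recurrent: the solution returns
arbitrarily close to it at arbitrarily late times.}

\medskip
The bound (\ref{strip}) does not depend on the initial synapses or on the
strength of the damping. The largest Hermite zero is asymptotic to
$\sqrt{2N}$ \cite{Szego}, so the bound is sharp up to a factor $\sqrt2$ for
large $N$.

The proof uses a linear system hidden in the model with $f=0$. We write it
with noise for later use. Put $u=\sqrt\alpha\,x$ and
$\epsilon=\sqrt{2\alpha T}$, so that
\begin{equation}\label{u}
du=Au\,dt+\epsilon\,dW,\qquad\dot A=\alpha I-uu^\top .
\end{equation}
For a {\em constant} complex row vector $w$ and $z(t)=z_0+\alpha t$, the
scalar $c=wu$ and the row vector $r=w(A-zI)$ satisfy
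\begin{equation}\label{cr}
dc=(zc+ru)\,dt+\epsilon\,w\,dW,\qquad\dot r=-c\,u^\top .
\end{equation}

\medskip\noindent{\bf Lemma.} {\em Let $f=T=0$. If a cyclic initial state has
an eigenvalue with real part $\sigma\neq0$, then $|u(t)|\ge|\sigma|/2$ at
some time $t\in\mathbb R$.}

\medskip\noindent{\em Proof.} The solution is bounded for all real $t$, by
conservation of $E$. The symmetry $(t,x,A)\mapsto(-t,x,-A)$ lets us assume
$\sigma>0$. Let $z_0$ be the eigenvalue and $w$ a unit left eigenvector. Then
$r(0)=0$, and $c(0)\ne0$ because otherwise $wK=0$. Suppose that
$|u|<\sigma/2$ for all $t\ge0$. The ratio $\rho=r/c$ obeys
$\dot\rho=-u^\top-z\rho-(\rho u)\rho$, so
\[
\frac12\frac{d}{dt}|\rho|^2\le|u|\,|\rho|\,(1+|\rho|^2)-\sigma|\rho|^2 .
\]
The right side is negative at $|\rho|=1$. Hence $|\rho|<1$ and
$\frac{d}{dt}\log|c|\ge\sigma/2$ for all $t\ge0$. This contradicts
$|c|\le|u|$. $\square$

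\medskip\noindent{\em Proof of Theorem 2.} (a) The $\omega$-limit set of the
solution is compact, invariant, and consists of cyclic states. The function
$E$ is constant on it, so by (\ref{E}) we have $|x|^2=N$ there. Orbits in
this set therefore solve the equations with $f=0$ and have
$|u|=\sqrt{\alpha N}$ at all times. The Lemma gives (\ref{strip}).

If $A$ is symmetric, then on these orbits
\[
\dot m_k=2m_{k+1}+\alpha km_{k-1}-\alpha\sum_{j<k}m_jm_{k-1-j}.
\]
Since $m_0=N$, induction shows that all $m_k$ are constant and are
determined by this recursion. The traces $p_k=\tr A^k$ obey
$\dot p_{k+1}=(k+1)\alpha(p_k-m_k)$. If $p_k$ is constant, boundedness forces
$p_k=m_k$, and then $p_{k+1}$ is constant. Thus $p_k=m_k$ for all $k$. The
Hermite zeros, multiplied by $\sqrt\alpha$, satisfy Stieltjes' relation
$y_j=\alpha\sum_{l\ne j}(y_j-y_l)^{-1}$ \cite{Szego}. Multiplying it by
$y_j^k$ and summing shows that their power sums obey the same recursion.
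Hence they are the eigenvalues.

(b) For fixed $\Omega$, the divergence of the vector field in $(x,S)$ is
$\tr A=\dot H$. The flow on $\{D\ne0\}$ therefore preserves the finite
measure $e^{-H}dx\,dS$, and Poincar\'e's recurrence theorem applies.
$\square$

\medskip
Part (b) corrects the averaged picture of \cite{MPC}, in which the symmetric
part of $A$ is erased. With neither noise nor damping it is not. To see what
happens instead, we set $f=0$, fix the initial state $(x_0,A_0)$, and let
$\alpha\to0$ on the slow time $\tau=\alpha t$. The noise $T=T(\alpha)\ge0$
satisfies
\begin{equation}\label{kappa}
T\to0,\qquad\alpha\log(1/T)\to\kappa^2\in[0,\infty].
\end{equation}
The noiseless model has $\kappa=\infty$.

Suppose $A_0$ has simple spectrum. A {\em mode} $k$ is a real eigenvalue
($d_k=1$) or a conjugate pair ($d_k=2$). Let $a_k$ be the absolute value of
its real part, $\pm\omega_k$ its imaginary part, and $b_k=\min(a_k,\kappa)$.
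For $\kappa>0$ define a sawtooth $\sigma_k(\tau)$ as follows. It starts at
$-a_k$, increases at unit speed, and jumps to $-b_k$ whenever it reaches
$b_k$. Its jump times are $a_k+(2j+1)b_k$, $j\ge0$.

Fix any threshold $\Theta>0$. An {\em avalanche} is a maximal time interval
on which $|x|^2>\Theta$. Its {\em size} is $s=\alpha\int|x|^2dt$, integrated
over that interval.

\medskip\noindent{\bf Theorem 3.} {\em Let $f=0$ and assume (\ref{kappa}).
Let $(x_0,A_0)$ be cyclic, with simple spectrum. Assume that the $a_k$,
together with $\kappa$ if $0<\kappa<\infty$, are linearly independent over
$\mathbb Q$. Then the following limits hold in probability as $\alpha\to0$.

(a) If $\kappa>0$ and $\tau>0$ is not a jump time, the spectrum of
$A(\tau/\alpha)$ converges to $\{\sigma_k(\tau)\pm i\omega_k\}$.

(b) If $\kappa>0$, each jump of mode $k$ is one avalanche of size $2d_kb_k$,
and all other avalanches at positive slow times have vanishing size.
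Precisely, let $\varphi$ be continuous with compact support in $(0,\infty)$,
and let $0<\tau_a<\tau_b$ not be jump times. The sum of $\varphi(s)$ over the
avalanches beginning in $[\tau_a/\alpha,\tau_b/\alpha]$ converges to the sum
of $\varphi(2d_kb_k)$ over the jumps in $[\tau_a,\tau_b]$.

(c) If $\kappa=0$, then for every $\tau>0$ the real parts of the eigenvalues
of $A(\tau/\alpha)$ converge to the numbers $-\max(a_k-\tau,0)$, counted
$d_k$ times.}

\medskip
The proof is in the Appendix. For each $\kappa$ and $x_0\neq0$ the
hypotheses hold for almost every $A_0$, because the $a_k$ are generically
part of a local coordinate system on matrices. The mechanism combines two
known effects. The first is bifurcation delay \cite{Neishtadt}: a mode that
has been stable is so faint that it must stay unstable for an equally long
time before it shows, unless noise sets a floor under it \cite{Berglund}. The
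second is the mirror reflection of unstable eigenvalues known from optimal
control. Indeed, without its drift and noise terms, (\ref{u}) is the
Chandrasekhar form of a Riccati equation \cite{Kailath}.

Theorem 3 determines the avalanche statistics. Mode $k$ eventually fires once
in every slow period $2b_k$. So in the limit $\alpha\to0$ the long-run rate of
avalanches, per neuron and per unit of slow time, is the measure
\[
\nu_N=\frac1N\sum_k\frac{1}{2b_k}\,\delta_{2d_kb_k}.
\]

\medskip\noindent{\bf Corollary.} {\em Let $\kappa>0$ and $x_0\ne0$, and let
$A_0$ have independent centered Gaussian entries of variance $1/N$. As
$N\to\infty$, $\nu_N$ converges in probability, vaguely on $(0,\infty)$, to
the measure $\nu$ with density
\begin{equation}\label{law}
\frac{\sqrt{1-s^2/16}}{\pi s},\qquad0<s<4\min(1,\kappa),
\end{equation}
plus, if $\kappa<1$, an atom at $s=4\kappa$ of mass
$(\pi\kappa)^{-1}\int_\kappa^1\sqrt{1-a^2}\,da$.}

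\medskip\noindent{\em Proof.} The integral $\int\varphi\,d\nu_N$ is the
average of $\varphi(2d_kb_k)/(2d_kb_k)$ over all $N$ eigenvalues. By the
circular law \cite{Circular}, their empirical distribution converges to the
uniform distribution on the unit disc. Hence only $o(N)$ of them are real,
and $a=|\Re\lambda|$ has limiting density $(4/\pi)\sqrt{1-a^2}$ on $[0,1]$.
Substitute $s=4\min(a,\kappa)$. $\square$

\medskip
The same computation relates the two kinds of criticality. Each $\sigma_k$
sweeps $[-b_k,b_k]$ uniformly, so the time-averaged density of real parts is
$N^{-1}\sum_k(d_k/2b_k){\bf 1}_{|\sigma|<b_k}$. In the limit of the Corollary
it becomes
\begin{equation}\label{link}
\varrho(\sigma)=2\,\nu\big((4|\sigma|,\infty)\big).
\end{equation}
The density of modes at distance $|\sigma|$ from instability is thus twice the
rate of avalanches larger than $4|\sigma|$. The $1/s$ law corresponds to a
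divergence $\varrho\sim(2/\pi)\log(1/|\sigma|)$ on the imaginary axis. Its
exponent uses only that the initial real parts have a continuous positive
density at zero. It arises from repeated sweeping through an instability,
as in \cite{Sornette}, rather than from a branching process.

These results bear on the simulations of \cite{MPC}. The initial change of
sign of the unstable eigenvalues, and their later drift toward the axis, are
described by Theorem 3. For global coupling those authors found a stretch of
power law ending in a lump of large avalanches. Our law has this shape when
$\kappa<1$, although our definition of an avalanche need not match theirs.
Very little noise is needed: at their $\alpha=10^{-3}$, a level $T=10^{-32}$
already gives $\kappa\approx0.27$. This suggests that round-off cannot be
neglected in simulations of the model.

Several questions remain open. Our proofs use global coupling and a damping
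that depends only on $|x|$, so they do not cover the lattice version of
\cite{MPC} or neuronwise saturation. Theorem 1 does not give the Lyapunov
exponents of the joint system $(x,A)$. For nonsymmetric $A$, Theorem 2 bounds
the real parts of the eigenvalues, and we have not shown that $S$ itself
becomes small. Finally, (\ref{law}) takes $\alpha\to0$ before the limits of
long slow time and large $N$.

We have shown that one conservation law underlies the criticality of the
globally coupled anti-Hebbian network. From every cyclic state it makes all
modes of the noiseless network exactly marginal on average. Global damping
turns it into a Lyapunov function and confines all eigenvalues to a strip
around the axis. Without damping, and for slow learning with exponentially
weak noise or none, the eigenvalues of a generic state keep crossing the
axis, and these crossings are the avalanches.

\appendix
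\section*{Appendix (Supplementary Materials)}

We prove Theorem 3, working with (\ref{u}) for $t\le\bar\tau/\alpha$, where
$\bar\tau$ is fixed and as large as needed. Constants $C$ do not depend on
$\alpha$. Note that $-\alpha\log\epsilon\to\kappa^2/2$. The trace of
(\ref{u}) gives
\begin{equation}\label{trace}
\int_{t_1}^{t_2}|u|^2dt=\alpha N(t_2-t_1)+\tr A(t_1)-\tr A(t_2).
\end{equation}

\medskip\noindent{\em 1. Bounds.} The matrix $M=AA^\top+uu^\top$ satisfies
\[
dM=(2\alpha S+\epsilon^2I)\,dt+\epsilon\,(u\,dW^\top+dW\,u^\top).
\]
Stop the process when $\tr M$ reaches a large constant $C_0$. Until then
$\int|u|^2$ is bounded by (\ref{trace}), so the martingale term has quadratic
variation $O(\epsilon^2)$. Also $\epsilon^2t\le2T\bar\tau\to0$ and
$|\tr S|\le\sqrt{NC_0}$. Thus
\[
\tr M\le\tr A_0A_0^\top+2\bar\tau\sqrt{NC_0}+o(1)<C_0
\]
with probability tending to one, and the process is not stopped. With
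probability tending to one, and uniformly in $t$, we therefore have
\begin{gather}
\|A\|+|u|+\int_0^t|u|^2\le C,\qquad|W|\le1/\alpha,\label{bounds}\\
M(t)=A_0A_0^\top+2\alpha\int_0^tS+o(1).\label{M}
\end{gather}
Since $(A-zI)(A^\top+zI)=AA^\top+2z\Omega-z^2I$, the matrices $AA^\top$ and
$\Omega$ determine the multiset
\begin{equation}\label{mirror}
\{\lambda\}\cup\{-\bar\lambda\},\qquad\lambda\in\operatorname{spec}A,
\end{equation}
continuously. Call a sequence of times {\em quiet} if $u\to0$ along it. By
(\ref{M}), the multiset (\ref{mirror}) changes by $o(1)$ between quiet times
that are $o(1/\alpha)$ apart.

\medskip\noindent{\em 2. Escape under noise.} Let $\kappa<\infty$. Put
$L=\alpha^{-1/2}$ if $\kappa>0$, and
$L=(\alpha^{-1}\log(1/\epsilon))^{1/2}$ if $\kappa=0$. In both cases
$L\to\infty$ and $\alpha L\to0$. Let $\mathcal I$ be an interval of slow
time. Then $\mathcal I/\alpha$ contains a diverging number of disjoint
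windows of length $L$. Taking expectations on the event (\ref{bounds}), we can
choose a deterministic window $[t_{\mathcal I},t_{\mathcal I}+L]$ on which
$\int|u|^2\to0$ in probability.

Let $\lambda$ be an eigenvalue of $A(t_{\mathcal I})$ and $w$ a unit left
eigenvector, both chosen measurably. We claim that for fixed $\eta>0$, with
probability tending to one,
\begin{equation}\label{escape}
\Re\lambda\ge\eta\ \Longrightarrow\
|w\,u(t_{\mathcal I}+L)|\ge\alpha\epsilon\,e^{\eta L}.
\end{equation}
Shift $t_{\mathcal I}$ to $0$ and use (\ref{cr}) with $z_0=\lambda$, so that
$r(0)=0$. Put $\phi=\exp\int_0^tz$, $y=c/\phi$ and
$Z=\int_0^t\phi^{-1}w\,dW$. Then
\begin{multline*}
y(t)=y(0)+\epsilon Z(t)\\
-\int_0^t\!\!\int_0^{t'}\frac{\phi(t'')}{\phi(t')}\,y(t'')\,
u(t'')^\top u(t')\,dt''dt'.
\end{multline*}
By Young's inequality the double integral is at most $\theta\sup|y|$, where
$\theta=\eta^{-1}\int_0^L|u|^2\to0$. Let $G=|y(0)+\epsilon Z(L)|$ and
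$Z^*=\sup|Z|$. For $\theta\le1/4$ we obtain $\sup|y|\le2G+4\epsilon Z^*$, and
hence
\[
|y(L)|\ge G/2-4\theta\epsilon Z^*.
\]
Conditionally on the past, $Z$ is a Gaussian martingale with
$1/C\le\mathbb E|Z(L)|^2\le1/(2\eta)$. So $Z^*$ is tight, and
$G\le\gamma\epsilon$ has conditional probability at most $C\gamma$. This
proves (\ref{escape}).

It suffices to show that every sequence $\alpha\to0$ has a subsequence along
which Theorem 3 holds almost surely. Choose one along which, almost surely,
(\ref{bounds}) and (\ref{M}) hold eventually, and so does (\ref{escape}) for
each eigenvalue, each rational $\eta$ and each rational $\mathcal I$. Fix
such an outcome. The rest of the argument is deterministic.

\medskip\noindent{\em 3. Mode amplitudes.} In Steps 3--6 we assume
$\kappa>0$. While the eigenvalues are uniformly separated, let $\ell_k$ be the
unit left eigenvector of $\lambda_k$, with phase fixed by
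$\dot\ell_k\ell_k^*=0$, and put $c_k=\ell_ku$. The eigenvector basis is
uniformly well conditioned, so $|u|\le C\max_k|c_k|$. Differentiating
$\ell_kA=\lambda_k\ell_k$ gives
\[
\dot\ell_k(A-\lambda_kI)=(\dot\lambda_k-\alpha)\ell_k+c_ku^\top ,
\]
whence $|\dot\ell_k|\le C|c_k||u|$. Therefore
$dc_k=(\lambda_k+g_k)c_k\,dt+\epsilon\,\ell_k\,dW$ with $|g_k|\le C|u|^2$. We
apply variation of constants, integrate the noise term by parts, and use
(\ref{bounds}). With $F_k(t_1,t)=\exp\int_{t_1}^t\Re\lambda_k$, the result is
\begin{multline}\label{F}
|c_k(t)|=e^{O(1)}F_k(t_1,t)\,|c_k(t_1)|\\
+O\Big(\epsilon\alpha^{-2}\max_{t_1\le t'\le t}F_k(t',t)\Big).
\end{multline}

Define the continuous {\em depth} of mode $k$ by
\[
h_k(\tau)=\begin{cases}
\frac12\min(a_k^2-\sigma_k^2,\ \kappa^2),&\tau\le a_k,\\
\frac12(b_k^2-\sigma_k^2),&\tau\ge a_k.
\end{cases}
\]
It vanishes only at $\tau=0$ and at the jumps of mode $k$. Call $0$ and the
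jump times {\em events}. Between consecutive events $\tau_0<\tau_1$ we have
$h_k=\min(h^{(1)},h^{(2)})$, where
\begin{align*}
h^{(1)}(\tau)&=h_k(\tau_0)-\int_{\tau_0}^\tau\sigma_k,\\
h^{(2)}(\tau)&=\frac{\kappa^2}{2}-\max_{\tau_0\le\tau'\le\tau}
\int_{\tau'}^\tau\sigma_k .
\end{align*}
Let $\Lambda(\tau)=\{\sigma_k(\tau)\pm i\omega_k\}$, and set
$\Lambda(0-)=\operatorname{spec}A_0$. By rational independence, no two modes
jump together, and $\sigma_k(\tau\pm)\ne\sigma_l(\tau\pm)$ for $k\ne l$ and
any choice of sides. So $\Lambda$ is uniformly separated.

A sequence of times $t$ with $\alpha t\to\tau$ is {\em on track} for
$\tau\pm$ if it is quiet, the spectrum of $A(t)$ tends to $\Lambda(\tau\pm)$,
and
\[
-\alpha\log(|c_k(t)|+\epsilon)\to h_k(\tau)\quad\text{for all }k .
\]
The time $t=0$ is on track for $0-$, because cyclicity gives
$\ell_kx_0\ne0$. We now propagate this property.

\medskip\noindent{\em 4. Between events.} Let $t_0$ be on track for
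$\tau_0+$, and let $\tau_0<\tau<\tau_1$. We show that $\tau/\alpha$ is on
track and that $\int_{t_0}^{\tau/\alpha}|u|^2\to0$.

Fix a small $\gamma>0$, and follow the solution up to $\tau/\alpha$ or until
$\int_{t_0}^t|u|^2=\gamma$. During this time $A(t)$ is within $\gamma$ of
$A(t_0)+\alpha(t-t_0)I$. So $\Re\lambda_k(t)$ is within $C\gamma$ of
$\sigma_k(\tau_0+\alpha(t-t_0))$, and (\ref{F}) applies with $t_1=t_0$. On
$[\tau_0,\tau]$, $h^{(2)}$ is bounded below by a positive constant, and so is
$h^{(1)}$ if $h_k(\tau_0)>0$. If $h_k(\tau_0)=0$, then $h^{(1)}$ is at least a
positive multiple of the elapsed slow time, and $c_k(t_0)\to0$. For small
$\gamma$, (\ref{F}) thus gives an $\eta>0$ with
\[
|u(t)|\le o(1)\,e^{-\eta(t-t_0)}+e^{-\eta/\alpha}.
\]
Hence the integral never reaches $\gamma$, and in fact tends to zero. The
eigenvalues converge uniformly, and (\ref{F}) gives
$\liminf-\alpha\log(|c_k|+\epsilon)\ge h_k(\tau)$ at time $\tau/\alpha$.

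For the opposite inequality, suppose first that
$h^{(1)}(\tau)<h^{(2)}(\tau)$. Then $h_k(\tau_0)<\kappa^2/2$, the first term
of (\ref{F}) dominates, and we are done. Otherwise $\kappa<\infty$ and
$h_k(\tau)=h^{(2)}(\tau)$. If $\sigma_k(\tau)\le0$, then
$h_k(\tau)=\kappa^2/2$ and there is nothing to prove. If $\sigma_k(\tau)>0$,
the maximum in $h^{(2)}$ is attained at the left end $\tau'$ of the part of
$(\tau_0,\tau]$ where $\sigma_k>0$. Apply (\ref{escape}) with
$w=\ell_k(t_{\mathcal I})$ and $\mathcal I$ just to the right of $\tau'$. On
the window we have $|\ell_k-w|\le CL\max|c_k|$, hence
$|wu|\le CL\max|c_k|$. So $|c_k|\ge\epsilon\alpha^{-3}$ at some time $t_1$ in
the window. Starting from this $t_1$, the first term of (\ref{F}) dominates.
Letting $\mathcal I$ shrink to $\tau'$ gives the required inequality.

By a diagonal argument there are also times $t_-$ on track for $\tau_1-$ with
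$\int_{t_0}^{t_-}|u|^2\to0$.

\medskip\noindent{\em 5. Across an event.} Let $t_-$ be on track for
$\tau_*-$, where $\tau_*$ is an event. Call mode $k$ {\em active} if
$h_k(\tau_*)=0$. All modes are active at $\tau_*=0$, and exactly one is active
at a jump. We find $t_+\ge t_-$ on track for $\tau_*+$.

Eigenvalues may collide during a burst, so we replace the $c_k$ by the
distance to uncontrollability \cite{Eising},
\[
\delta(z,t)=\min_{|w|=1}\big(|wu|^2+|w(A-zI)|^2\big)^{1/2}.
\]
For bounded $z_0$, the system (\ref{cr}) has bounded coefficients. Gronwall's
inequality, in both directions of time, shows that
$\Delta(t)=\delta(z_0+\alpha t,t)+\epsilon/\alpha$ obeys
\begin{equation}\label{lip}
|\log\Delta(t)-\log\Delta(t')|\le C(1+|t-t'|).
\end{equation}
When the eigenvalues are uniformly separated, expanding $w$ in left
eigenvectors gives, for bounded $z$,
\begin{equation}\label{delta}
\delta(z,t)\asymp\min_\lambda\big(|z-\lambda|+|c_\lambda|\big),
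\end{equation}
where $c_\lambda$ is the amplitude of the eigenvalue $\lambda$. For the lower
bound, note that $w$ has coefficients $O(\delta)$ on all eigenvectors except
the one whose eigenvalue is nearest to $z$.

Consider any quiet times $t\ge t_-$ with $\alpha(t-t_-)\to0$, and let
$\Lambda'$ be a limit point of their spectra. For an inactive mode,
$\delta$ is exponentially small at its eigenvalue at time $t_-$. By
(\ref{lip}) it is still so at time $t$, at a point displaced by $o(1)$. Thus
the inactive eigenvalues all belong to $\Lambda'$. Cancel them from the
multiset (\ref{mirror}), which is the same for $\Lambda'$ and
$\Lambda(\tau_*-)$. It follows that
\begin{quote}
$(*)$ in $\Lambda'$, each active mode either keeps its real part or has it
reversed.
\end{quote}
Conjugate eigenvalues behave alike because $A$ is real. In all cases
$\Lambda'$ is simple, so (\ref{delta}) holds at both $t_-$ and $t$.

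By (\ref{lip}) and (\ref{delta}), the inactive modes keep their depths. For
the active modes put $L_0=\alpha^{-1/2}+\max_k\log(1/|c_k(t_-)|)$, the maximum
being over active $k$, so that $\alpha L_0\to0$. At time $t_-$ we have
$\delta\ge e^{-CL_0}$ near each active eigenvalue and near its mirror image.
Hence at our quiet times
\begin{equation}\label{shallow}
|c_k(t)|\ge e^{-C(L_0+t-t_-)}\qquad(k\text{ active}),
\end{equation}
and the active modes still have depth zero.

Choose integers $n\to\infty$ so slowly that $\alpha n^nL_0\to0$. On one of
the $n$ intervals
\[
[\,t_-+n^jL_0,\ t_-+n^{j+1}L_0\,],\qquad0\le j<n,
\]
we have $\int|u|^2\le C/n$. There $A$ varies by $o(1)$. Also $u\to0$ uniformly
there, because $u-\epsilon W$ is Lipschitz and $\epsilon W\to0$. Suppose that,
along a subsequence, some active mode has real part at least $\eta>0$ on this
interval. Then (\ref{F}) and (\ref{shallow}) give
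\[
|c_k|\ge\exp\big[(\eta(n-1)-C)\,n^jL_0\big]\to\infty
\]
at its right end, contradicting (\ref{bounds}). By $(*)$, all active modes
therefore have their negative real part. The right end is the required $t_+$.

Alternating Steps 5 and 4 proves part (a).

\medskip\noindent{\em 6. Avalanches.} At each fixed slow time that is not an
event, $x$ is exponentially small. So every avalanche lasts $o(1/\alpha)$. By
Step 4, one whose size does not tend to zero must lie within $o(1/\alpha)$ of
an event. Near a jump of mode $k$, put $Q(t)=\int_{t_-}^t|u|^2$. By
(\ref{trace}), $Q(t_+)\to2d_kb_k$. By Step 4, $Q$ varies by $o(1)$ just before
$t_-$ and just after $t_+$. By $(*)$ and (\ref{trace}), the only limit points
of $Q$ along quiet times near the jump are $0$ and $2d_kb_k$.

Times at which $|x|^2\le\Theta$ are quiet, and these include the endpoints of
avalanches. So for small $\alpha$ the time at which $Q=d_kb_k$ lies inside an
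avalanche. We have $Q\to0$ at its start and $Q\to2d_kb_k$ at its end. All
other avalanches near the jump have total size $o(1)$. This proves part (b).

\medskip\noindent{\em 7. The case $\kappa=0$.} The matrices
$\int_0^{\tau/\alpha}uu^\top dt$ are bounded and nondecreasing in $\tau$. By
Helly's theorem, any subsequence has a further one along which they converge
pointwise to a nondecreasing $P(\tau)$. Then
\[
A(\tau/\alpha)\to B(\tau)=A_0+\tau I-P(\tau).
\]
Since $\int|u(\tau/\alpha)|^2d\tau=O(\alpha)$, (\ref{M}) gives
\begin{equation}\label{B}
BB^\top=A_0A_0^\top+\int_0^\tau(B+B^\top)
\end{equation}
almost everywhere, and hence for all one-sided limits of $B$.

Now $\alpha\epsilon e^{\eta L}\to\infty$. So (\ref{escape}) and (\ref{bounds})
imply that eventually all eigenvalues of $A(t_{\mathcal I})$ have real part
below $\eta$. Shrinking $\mathcal I$ to one side of $\tau$, and using
monotonicity, we find that $B(\tau\pm)$ for $\tau>0$, and $B(0+)$, have their
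spectra in the closed left half-plane. Such a spectrum is determined by the
multiset (\ref{mirror}). By (\ref{B}), $B(0+)$ therefore has spectrum
$\{-a_k\pm i\omega_k\}$, and $B(\tau-)$ and $B(\tau+)$ have the same spectrum
for $\tau>0$. In particular they have the same trace, so $P$ is continuous for
$\tau>0$.

Write $dP=X\,d(\tr P)$ with $X\ge0$. Differentiating (\ref{B}) gives
$BX+XB^\top=0$ almost everywhere with respect to $d(\tr P)$. Let $\Pi$ be the
spectral projector of $B$ for a small disc in the open left half-plane, on a
short interval of $\tau$ during which no eigenvalue meets its boundary. Then
$X'=\Pi X\Pi^*$ also satisfies $BX'+X'B^\top=0$. So
$X'=e^{Bt}X'e^{B^\top t}$ for all $t$, and the right side tends to $0$ as
$t\to\infty$. Thus $X'=0$, and $\Pi X=0$. Consequently, for $j\ge1$,
\[
d\tr\big[(B-\tau I)^j\Pi\big]=-j\tr\big[(B-\tau I)^{j-1}\Pi\,dP\big]=0 .
\]
Every eigenvalue in the open left half-plane therefore moves to the right at
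unit speed. Traced backwards, it stays in that half-plane until $\tau=0$. So
the eigenvalues of $B(\tau)$ off the imaginary axis are exactly
$\tau-a_k\pm i\omega_k$ with $a_k>\tau$. The limiting real parts do not depend
on the subsequence, which proves part (c). $\square$

\end{document}
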